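\documentclass[12pt]{article}

\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\def\mathP{\mathrm{Pr}}
\def\mathR{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Deriving the Tail Dependence of the Bivariate Generalized Hyperbolic Distribution Using a Chord of an Ellipse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized hyperbolic distribution is a normal mean-variance mixture whose copula is used to model financial and spatial extremes. Zhang, Huser, Opitz and Wadsworth showed that its non-degenerate bivariate version is asymptotically independent whenever the mixing variable has an exponentially decaying tail ($\psi>0$), and they found the residual tail dependence coefficient in closed form. Their proof rests on the theory of limit sets of sample clouds. We give a short direct proof under the same assumptions. Apart from the leading term of a Bessel function at infinity, it needs only calculus, the Cauchy--Schwarz inequality, and the fact that a line through two points of an ellipse meets the interior between those points. The same argument establishes the Ledford--Tawn expansion of the joint tail and shows that its slowly varying factor is a multiple of an explicit power of the logarithm.
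\end{abstract}

\section{Introduction}
The risk of simultaneous extremes at two sites depends on how quickly the joint tail of the observations decays relative to the marginal tails.
For asymptotically independent variables, this is summarized by the residual tail dependence coefficient $\eta$ of \citet{LT1996}.
In this note we consider the calculation of $\eta$ for the generalized hyperbolic (GH) distribution \citep{BN1977}, which is a standard model in finance \citep{MFE2005} and whose copula was proposed for spatial extremes by \citet{ZHOW}.

The main theoretical result of \citet[Proposition 2.3]{ZHOW} states that a bivariate GH vector with non-singular dispersion matrix and mixing parameter $\psi>0$ is asymptotically independent, and gives $\eta$ for arbitrary skewness.
It is derived from two general results of \citet{Nolde2014}.
The first leads from the density to the limit set of a scaled sample cloud, and the second from this set to $\eta$.
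Between these two steps, the limit set is written in coordinates, identified as an ellipse, and maximized along each axis.

Here we prove the same statement by integrating the density over a quadrant.
The exponent of the density is convex, so its tangent plane provides both an approximation near the corner of the quadrant and a bound over the whole of it.
This device is classical for Gaussian tails \citep{Savage1962}.
It works if both partial derivatives of the exponent are positive at the corner, which is not apparent from their expressions when skewness is present.
Our observation is that, in the direction followed by the marginal quantiles, the normalized gradient lies on a chord joining the two positive half-axes.
This gives the required signs, along with $\eta<1$, in a few lines.
No sample cloud, limit set or theorem from extreme-value theory is needed, and there is no optimization problem to solve.

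The note is organized in two further sections.
Section \ref{sec:model} recalls the GH distribution and the measures of tail dependence, reviews earlier derivations, and gives the proof.
Section \ref{sec:discussion} discusses the scope of the argument.

\section{Modeling}\label{sec:model}
\subsection{The GH Distribution}
We write $\bm{X}\sim\text{GH}_d(\lambda,\kappa,\psi,\bm{\gamma},\bm{\mu},\Sigma)$ if
\begin{equation}\label{mixture}
\bm{X}=\bm{\mu}+\bm{\gamma}R+\sqrt{R}\,\bm{W},
\end{equation}
where $\bm{\mu},\bm{\gamma}\in\mathR^d$, $\bm{W}\sim\mathcal{N}_d(\bm{0},\Sigma)$ with $\Sigma$ positive definite, and $R$ is independent of $\bm{W}$ with density proportional to $r^{\lambda-1}\exp\{-(\kappa/r+\psi r)/2\}$, $r>0$.
Throughout, $\psi>0$, and either $\kappa>0$ and $\lambda\in\mathR$, or $\kappa=0$ and $\lambda>0$.
It is convenient to use the inner product and norm determined by $\Sigma$, and to set
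\begin{gather*}
\langle\bm{x},\bm{y}\rangle=\bm{x}^\top\Sigma^{-1}\bm{y},\qquad
\|\bm{x}\|=\langle\bm{x},\bm{x}\rangle^{1/2},\\
\alpha=\sqrt{\psi+\|\bm{\gamma}\|^2},\qquad
g(\bm{x})=\alpha\|\bm{x}\|-\langle\bm{\gamma},\bm{x}\rangle .
\end{gather*}
For $\bm{\mu}=\bm{0}$, conditioning on $R$ gives the familiar density, valid for $\bm{x}\neq\bm{0}$,
\begin{align*}
f(\bm{x})&\propto e^{\langle\bm{\gamma},\bm{x}\rangle}\int_0^\infty r^{\lambda-d/2-1}\exp\Big(-\frac{\kappa+\|\bm{x}\|^2}{2r}-\frac{\alpha^2r}{2}\Big)\,\mathrm{d}r\\
&\propto e^{\langle\bm{\gamma},\bm{x}\rangle}\big(\kappa+\|\bm{x}\|^2\big)^{(\lambda-d/2)/2}K_{\lambda-d/2}\Big(\alpha\sqrt{\kappa+\|\bm{x}\|^2}\Big),
\end{align*}
where $K_\nu$ denotes the modified Bessel function of the second kind.
For fixed $\nu$ we have $K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ as $z\to\infty$ \citep[formula 9.7.2]{AS1972}, where $\sim$ between functions means that their ratio tends to one.
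Since $\sqrt{\kappa+z^2}-z\to0$, there is a constant $c>0$ such that
\begin{equation}\label{density}
f(\bm{x})\sim c\,\|\bm{x}\|^{\lambda-(d+1)/2}e^{-g(\bm{x})}\quad\text{as }\|\bm{x}\|\to\infty .
\end{equation}

\subsection{Tail Dependence Coefficients}
Let $X_1$ and $X_2$ have continuous distribution functions $F_1$ and $F_2$.
They are asymptotically independent if the coefficient
\[
\chi=\lim_{u\to1}\frac{\mathP\{F_1(X_1)>u,\,F_2(X_2)>u\}}{1-u}
\]
of \citet{CHT1999} is zero.
They have residual tail dependence coefficient $\eta$ if
\begin{equation}\label{eta}
\mathP\{F_1(X_1)>u,\,F_2(X_2)>u\}\sim\mathcal{L}\{(1-u)^{-1}\}(1-u)^{1/\eta}\quad\text{as }u\to1,
\end{equation}
for some function $\mathcal{L}$ that is slowly varying at infinity, such as a power of the logarithm.
If (\ref{eta}) holds with $\eta<1$, then $\chi=0$.
A weaker definition of $\eta$ asks only that the logarithm of the left-hand side be asymptotic to $\eta^{-1}\log(1-u)$.
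We prove (\ref{eta}) itself, so both definitions are covered.

\subsection{Tail Dependence of the Bivariate GH Distribution}
From now on $d=2$ and $\Sigma=\bigl(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\bigr)$ with $|\rho|<1$.
In the elliptical case $\bm{\gamma}=\bm{0}$, the value $\eta=\sqrt{(1+\rho)/2}$ goes back to \citet{SF2012}.
The skewed case was considered by \citet{Nolde2014} and \citet{vH2016}, whose conclusions conflict and were corrected by \citet{ZHOW}.

Two other contributions are closely related.
\citet[Proposition 3]{Tankov2016} treats normal mean-variance mixtures in any dimension when the mixing density decays exponentially.
His result is on the logarithmic scale, and gives the coefficient as the value of a constrained optimization problem.
It is deduced from separately established tail bounds for $\sum_i e^{X_i}$ and a theorem transferring such bounds to the copula; to reach the closed form below, the optimization must still be carried out.
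\citet{FS2021} obtain the rate of joint tail decay under the equal-skewness condition $\gamma_1=\gamma_2$, through a reduction to a univariate problem.

As in \citet{ZHOW}, where $g$ is the gauge function of the limit set up to scaling, the relevant direction is $\bm{m}=(m_1,m_2)^\top$ with
\begin{equation}\label{m}
m_i=\frac{\gamma_i+\sqrt{\psi+\gamma_i^2}}{\psi},\qquad i=1,2.
\end{equation}
Note that $1/m_i=\sqrt{\psi+\gamma_i^2}-\gamma_i$ is the positive root of $v^2+2\gamma_iv-\psi$.
The following lemma contains all the geometry that we need.
Inequalities between vectors are understood componentwise.

\begin{lemma}\label{chord}
Let $\bm{\theta}=\nabla g(\bm{m})=\Sigma^{-1}(\alpha\bm{m}/\|\bm{m}\|-\bm{\gamma})$.
Then $g(\bm{x})\geq\bm{\theta}^\top\bm{x}$ for all $\bm{x}\in\mathR^2$, $g(\bm{m})=\bm{\theta}^\top\bm{m}>1$, and $\bm{\theta}>\bm{0}$.
\end{lemma}
\begin{proof}
The strictly convex quadratic function
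\[
Q(\bm{v})=\|\Sigma\bm{v}+\bm{\gamma}\|^2-\alpha^2=\bm{v}^\top\Sigma\bm{v}+2\bm{\gamma}^\top\bm{v}-\psi
\]
vanishes at $\bm{\theta}$, by its first expression, and at $\bm{a}_1=(1/m_1,0)^\top$ and $\bm{a}_2=(0,1/m_2)^\top$, by its second.
If $Q(\bm{v})=0$, the Cauchy--Schwarz inequality gives
\[
\bm{v}^\top\bm{x}=\langle\Sigma\bm{v}+\bm{\gamma},\bm{x}\rangle-\langle\bm{\gamma},\bm{x}\rangle\leq g(\bm{x}),
\]
with equality at $\bm{x}=\bm{m}$ if and only if $\bm{v}=\bm{\theta}$.
At least one $\bm{a}_i$ differs from $\bm{\theta}$, so $g(\bm{m})>\bm{a}_i^\top\bm{m}=1$.

The point $\bm{\theta}/g(\bm{m})$ therefore lies strictly between $\bm{0}$ and $\bm{\theta}$, and $Q$ is negative there because $Q(\bm{0})=-\psi<0=Q(\bm{\theta})$.
This point is also on the line $\{\bm{v}:\bm{v}^\top\bm{m}=1\}$, along which $Q$ is negative only between its two zeros $\bm{a}_1$ and $\bm{a}_2$.
Hence it belongs to the open chord from $\bm{a}_1$ to $\bm{a}_2$, and both of its coordinates are positive.
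\end{proof}

We can now prove Proposition 2.3 of \citet{ZHOW}.
The last assertion below is an addition to their statement.

\begin{proposition}\label{main}
Suppose that $(X_1,X_2)^\top\sim\text{\upshape GH}_2(\lambda,\kappa,\psi,\bm{\gamma},\bm{\mu},\Sigma)$ with $\psi>0$ and $\Sigma=\bigl(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\bigr)$, $|\rho|<1$, and define $\bm{m}$ by (\ref{m}).
Then $X_1$ and $X_2$ are asymptotically independent, and (\ref{eta}) holds with $\eta=1/g(\bm{m})<1$, that is,
\begin{equation}\label{formula}
\begin{split}
\frac{1-\rho^2}{\eta}={}&\sqrt{\{\psi(1-\rho^2)+\gamma_1^2-2\rho\gamma_1\gamma_2+\gamma_2^2\}(m_1^2-2\rho m_1m_2+m_2^2)}\\
&-m_1(\gamma_1-\rho\gamma_2)-m_2(\gamma_2-\rho\gamma_1).
\end{split}
\end{equation}
Moreover, one may take $\mathcal{L}(x)=C(\log x)^{\lambda-3/2-(\lambda-1)/\eta}$ for a constant $C>0$.
\end{proposition}
\begin{proof}
A shift does not change $F_i(X_i)$, so we take $\bm{\mu}=\bm{0}$.
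Put $1-u=e^{-t}$ and $s=t+(\lambda-1)\log t$, and let $t\to\infty$, so that $s\sim t$.

We first locate the marginal quantiles.
By (\ref{mixture}), $X_i$ has the distribution $\text{GH}_1(\lambda,\kappa,\psi,\gamma_i,0,1)$.
Thus (\ref{density}) with $d=1$ and l'H\^opital's rule give $1-F_i(x)\sim c_i(x/m_i)^{\lambda-1}e^{-x/m_i}$ as $x\to\infty$, for some $c_i>0$.
By the choice of $s$,
\[
\frac{1-F_i(sm_i+y)}{1-u}\to c_ie^{-y/m_i},\qquad y\in\mathR .
\]
The limit exceeds one for $y<b_i:=m_i\log c_i$ and is below one for $y>b_i$.
As $F_i$ is continuous and strictly increasing, the quantile vector $(F_1^{-1}(u),F_2^{-1}(u))^\top$ equals $s\bm{m}+\bm{b}_t$ with $\bm{b}_t\to\bm{b}=(b_1,b_2)^\top$, and
\begin{equation}\label{quadrant}
\mathP\{F_1(X_1)>u,\,F_2(X_2)>u\}=\int_{\bm{y}>\bm{b}_t}f(s\bm{m}+\bm{y})\,\mathrm{d}\bm{y}.
\end{equation}

We next pass to the limit in this integral.
Since $g$ is positively homogeneous,
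\[
g(s\bm{m}+\bm{y})-sg(\bm{m})=s\{g(\bm{m}+\bm{y}/s)-g(\bm{m})\}.
\]
This difference tends to $\bm{\theta}^\top\bm{y}$ by the definition of $\bm{\theta}$, and is at least $\bm{\theta}^\top\bm{y}$ by Lemma \ref{chord}.
For large $t$ and all $\bm{y}>\bm{b}_t$ we have $\bm{m}+\bm{y}/s>\bm{m}/2$, so $\|\bm{m}+\bm{y}/s\|$ lies between a positive constant and $\|\bm{m}\|+\|\bm{y}\|$.
In particular, (\ref{density}) applies uniformly over the region of integration.
With $p=\lambda-3/2$, we obtain for each fixed $\bm{y}$
\[
s^{-p}e^{sg(\bm{m})}f(s\bm{m}+\bm{y})\to c\,\|\bm{m}\|^pe^{-\bm{\theta}^\top\bm{y}},
\]
and for large $t$ the left-hand side is bounded on $\{\bm{y}>\bm{b}_t\}$ by a fixed multiple of $(1+\|\bm{y}\|)^{|p|}e^{-\bm{\theta}^\top\bm{y}}$.
Because $\bm{\theta}>\bm{0}$, this bound is integrable on $\{\bm{y}>\bm{b}-(1,1)^\top\}$, which eventually contains $\{\bm{y}>\bm{b}_t\}$.
By dominated convergence, the probability (\ref{quadrant}) is asymptotic to
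\[
Cs^pe^{-sg(\bm{m})}\sim C\,t^{p-(\lambda-1)g(\bm{m})}(1-u)^{g(\bm{m})},\qquad
C=\frac{c\,\|\bm{m}\|^pe^{-\bm{\theta}^\top\bm{b}}}{\theta_1\theta_2}.
\]
This is (\ref{eta}) with $\eta=1/g(\bm{m})$ and the stated $\mathcal{L}$.
Lemma \ref{chord} gives $\eta<1$, whence $\chi=0$.
Finally, inserting $\Sigma^{-1}=(1-\rho^2)^{-1}\bigl(\begin{smallmatrix}1&-\rho\\ -\rho&1\end{smallmatrix}\bigr)$ in the definition of $g(\bm{m})$ gives (\ref{formula}).
\end{proof}

When $\bm{\gamma}=\bm{0}$, we have $\alpha=\sqrt{\psi}$ and $m_1=m_2=1/\sqrt{\psi}$, so that $g(\bm{m})=\sqrt{2/(1+\rho)}$, in agreement with the elliptical result recalled above.
In general, $\lambda$ does not affect $\eta$ but enters the power of the logarithm in $\mathcal{L}$, while $\kappa$ affects only the constant $C$.
Asymptotic formulas for univariate GH tails and quantiles are well known \citep{vH2016}; we derived the ones we need only to keep the proof self-contained.

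\section{Discussion}\label{sec:discussion}
We have obtained the tail dependence of the bivariate GH distribution with $\psi>0$ and $|\rho|<1$ from one geometric lemma and one application of dominated convergence.
The economy comes from the choice of ellipse.
\citet{ZHOW} work with the limit set $\{g\leq1\}$, whose coordinatewise supremum has to be computed.
We work with its polar set $\{Q\leq0\}$, which is the closure of the domain of the moment generating function of $\bm{X}$.
There the marginal decay rates $1/m_i$ are simply the intercepts with the positive half-axes, and it only remains to join them.

The chord argument is specific to two dimensions, and the positivity of $\bm{\theta}$ can fail for $d=3$.
For example, if $\bm{\gamma}=\bm{0}$ and $\Sigma$ has correlations $\rho_{12}=\rho_{13}=0.6$ and $\rho_{23}=0$, then $\bm{\theta}$ is a positive multiple of $(-1,2,2)^\top$.
The assumption $\psi>0$ places the origin inside the ellipse $\{Q\leq0\}$.
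The limiting case $\psi=0$ is excluded from the original proposition and is not treated here.

\begin{thebibliography}{99}

\bibitem[Abramowitz and Stegun(1972)]{AS1972}
Abramowitz, M. and Stegun, I.~A. (1972).
\textit{Handbook of Mathematical Functions}. Dover, New York.

\bibitem[Barndorff-Nielsen(1977)]{BN1977}
Barndorff-Nielsen, O.~E. (1977).
Exponentially decreasing distributions for the logarithm of particle size.
\textit{Proceedings of the Royal Society of London, Series A}, 353, 401--419.

\bibitem[Coles et~al.(1999)]{CHT1999}
Coles, S., Heffernan, J. and Tawn, J. (1999).
Dependence measures for extreme value analyses.
\textit{Extremes}, 2, 339--365.

\bibitem[Fung and Seneta(2021)]{FS2021}
Fung, T. and Seneta, E. (2021).
Tail asymptotics for the bivariate equi-skew generalized hyperbolic distribution and its Variance-Gamma special case.
\textit{Statistics and Probability Letters}, 178, 109182.

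\bibitem[Ledford and Tawn(1996)]{LT1996}
Ledford, A.~W. and Tawn, J.~A. (1996).
Statistics for near independence in multivariate extreme values.
\textit{Biometrika}, 83, 169--187.

\bibitem[McNeil et~al.(2005)]{MFE2005}
McNeil, A.~J., Frey, R. and Embrechts, P. (2005).
\textit{Quantitative Risk Management}. Princeton University Press.

\bibitem[Nolde(2014)]{Nolde2014}
Nolde, N. (2014).
Geometric interpretation of the residual dependence coefficient.
\textit{Journal of Multivariate Analysis}, 123, 85--95.

\bibitem[Savage(1962)]{Savage1962}
Savage, I.~R. (1962).
Mills' ratio for multivariate normal distributions.
\textit{Journal of Research of the National Bureau of Standards}, 66B, 93--96.

\bibitem[Schlueter and Fischer(2012)]{SF2012}
Schlueter, S. and Fischer, M. (2012).
The weak tail dependence coefficient of the elliptical generalized hyperbolic distribution.
\textit{Extremes}, 15, 159--174.

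\bibitem[Tankov(2016)]{Tankov2016}
Tankov, P. (2016).
Tails of weakly dependent random vectors.
\textit{Journal of Multivariate Analysis}, 145, 73--86.
Numbering follows arXiv:1402.4683.

\bibitem[von Hammerstein(2016)]{vH2016}
von Hammerstein, E.~A. (2016).
Tail behaviour and tail dependence of generalized hyperbolic distributions.
In \textit{Advanced Modelling in Mathematical Finance}, 3--40. Springer.

\bibitem[Zhang et~al.(2022)]{ZHOW}
Zhang, Z., Huser, R., Opitz, T. and Wadsworth, J. (2022).
Modeling spatial extremes using normal mean-variance mixtures.
\textit{Extremes}, 25, 175--197.
Numbering follows arXiv:2105.05314.

\end{thebibliography}

\end{document}
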